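# A short proof of the local convergence of asynchronous nonlinear multisplitting methods

Claude

*Autonomous unpublished manuscript*

The local convergence theorem of Szyld and Xu for the asynchronous nonlinear multisplitting method and its Newton variant is given a direct proof. The hypotheses are the original ones: the splittings are continuously differentiable near the solution, their Jacobians in the second argument are nonsingular there, and the linearized iteration matrix $P$ satisfies $\rho(|P|)<1$. One linear inequality is applied twice, to the componentwise maximum of the errors and to their upper limit. No weighted norm, Perron–Frobenius theory, continuity of eigenvalues, or sequence of nested sets is needed.

**Keywords:** nonlinear multisplittings, asynchronous iterations, local convergence

**AMS subject classification:** 65H10, 65Y05

## 1. Introduction

Consider a system of $n$ nonlinear equations in $n$ unknowns,

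$$F(x)=0, \tag{1}$$

to be solved by $L$ processors which do not wait for one another.

The multisplittings of O'Leary and White [11] were carried over to (1) by Frommer [9]. Szyld and Xu [16] formulated an asynchronous version of his method. Their main result [16, theorem 4.3] gives local convergence for continuously differentiable splittings, under a nonsingularity assumption and a spectral radius condition of the type introduced by Chazan and Miranker [4]. For background on asynchronous iterations see, e.g., [1,2,10], and for later work on nonlinear problems see [3].

The proof in [16] leaves the analysis of the delays to a result of El Tarazi [7], which belongs to the theory of contractions in weighted max norms. In this paper we prove the whole theorem without that theory. We quote only the implicit function theorem, which is already needed to define the method, and the Neumann series. The argument also yields an explicit bound on how far the iterates can move away from the solution.

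The idea of applying one matrix inequality first to suprema and then to upper limits comes from the small-gain theorems of control theory. The closest argument known to us is that of Dashkovskiy, Rüffer and Wirth [6, proofs of theorem 4 and corollary 7] for coupled differential equations; see also [13,14] for systems with communication delays. Our contribution is to adapt it to the iteration in [16], where the nonlinear remainder can be absorbed by the same inequality. No result of these papers is assumed.

Section 2 recalls the two methods. Section 3 contains the theorem, its proof, and a comparison with the earlier proof. In section 4 an example shows that the error bound can be nearly attained.

## 2. Asynchronous nonlinear multisplitting methods

We first fix the setting, which is that of [9,16].

**Definition 2.1** [9]. Let $F$ be defined on a domain $D\subseteq\mathbb{R}^n$. A nonlinear multisplitting of $F$ consists of maps $\widehat F_l:\mathbb{R}^n\times\mathbb{R}^n\to\mathbb{R}^n$ and nonnegative diagonal matrices $E_l\in\mathbb{R}^{n\times n}$, $l=1,\dots,L$, with $\widehat F_l(x,x)=F(x)$ on $D$ and $\sum_{l=1}^L E_l=I$.

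Processor $l$ holds a vector $x_l\in\mathbb{R}^n$ and updates it by a map $T_l$, using possibly outdated data. Given $x_1^0,\dots,x_L^0$, the iterates for $k=1,2,\dots$ are

$$x_l^k=\begin{cases}T_l\Bigl(\sum_{j=1}^L E_jx_j^{r(j,k)}\Bigr), & \text{if } l\in J_k,\\[1mm] x_l^{k-1}, & \text{otherwise.}\end{cases} \tag{2}$$

The sets $J_k\subseteq\{1,\dots,L\}$ and the integers $r(j,k)$ are subject only to the following conditions:

(i) $0\leqslant r(j,k)\leqslant k-1$ for all $j$ and $k$;

(ii) $r(j,k)\to\infty$ as $k\to\infty$, for each $j$;

(iii) each $l$ belongs to infinitely many of the sets $J_k$.

In particular, the delays $k-r(j,k)$ may be unbounded.

Write $\partial_1$ and $\partial_2$ for the derivatives in the first and second vector arguments, and let $x^*$ be a zero of $F$. In the asynchronous nonlinear multisplitting (ANM) method, $T_l(x)$ is the solution $y$ near $x^*$ of $\widehat F_l(x,y)=0$. In the ANM–Newton method,

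$$T_l(x)=x-\partial_2\widehat F_l(x,x)^{-1}F(x).$$

## 3. Local convergence

We collect the vectors $x_1^k,\dots,x_L^k$ as the blocks of $\hat x^k\in\mathbb{R}^{nL}$, and let $\hat x^*$ have all its blocks equal to $x^*$.

**Definition 3.1** (cf. [12,16]). The vector $\hat x^*$ is a point of attraction of (2) if, for all $\hat x^0$ in some neighborhood of $\hat x^*$, the iterates are well defined, the vectors $x^k=\sum_j E_jx_j^k$ lie in $D$, and $\hat x^k\to\hat x^*$.

This implies $x^k\to x^*$, and it includes the case of a common initial vector $x_1^0=\dots=x_L^0$.

Absolute values, inequalities, maxima and upper limits of vectors and matrices are taken componentwise. We write $e$ for a vector of ones, $\rho$ for the spectral radius, and $\|\cdot\|$ for the ordinary max norm and the matrix norm it induces. Since the matrices $E_j$ form a convex combination in each component,

$$\Bigl\|\sum_{j=1}^L E_jx_j\Bigr\|\leqslant\max_j\|x_j\|. \tag{3}$$

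Two textbook facts are used; see, e.g., [12]. The first is the implicit function theorem. Let $G:\mathbb{R}^n\times\mathbb{R}^n\to\mathbb{R}^n$ be continuously differentiable near a zero $(a,b)$, with $\partial_2G(a,b)$ nonsingular. Then, for $x$ near $a$, the equation $G(x,y)=0$ has a unique solution $y=T(x)$ near $b$, with $T(a)=b$ and $T'(a)=-\partial_2G(a,b)^{-1}\partial_1G(a,b)$. The second is that $\rho(A)<1$ implies $(I-A)^{-1}=\sum_{i\geqslant0}A^i$.

We can now state and prove [16, theorem 4.3], with the bound (4) added.

**Theorem 3.2.** Let $x^*\in D$ be a zero of $F$, and let $(\widehat F_l,E_l)$, $l=1,\dots,L$, be a nonlinear multisplitting of $F$ whose maps are continuously differentiable near $(x^*,x^*)$. Suppose that each $M_l=\partial_2\widehat F_l(x^*,x^*)$ is nonsingular, and put

$$N_l=-\partial_1\widehat F_l(x^*,x^*),\qquad H_l=M_l^{-1}N_l.$$

Let $P\in\mathbb{R}^{nL\times nL}$ be the matrix whose $(l,j)$ block is $H_lE_j$. If $\rho(|P|)<1$, then $\hat x^*$ is a point of attraction of the ANM method and of the ANM–Newton method.

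More precisely, let $C=\|(I-|P|)^{-1}\|$. There is a $\delta>0$, independent of the $J_k$ and $r(j,k)$ satisfying (i)–(iii), such that whenever $\|\hat x^0-\hat x^*\|\leqslant\delta/C$, the iterates of either method converge to $\hat x^*$ and

$$\|\hat x^k-\hat x^*\|\leqslant C\,\|\hat x^0-\hat x^*\|,\qquad k=0,1,\dots. \tag{4}$$

*Proof.* Translate so that $x^*=0$. By the Neumann series, $(I-|P|)^{-1}$ is nonnegative, so multiplication by it preserves inequalities. Hence, for $u\in\mathbb{R}^{nL}$ and $\eta\geqslant0$,

$$0\leqslant u\leqslant|P|u+\eta e\quad\Longrightarrow\quad\|u\|\leqslant C\eta. \tag{5}$$

*Linearization.* In both methods $T_l$ is defined near $0$, and $T_l(z)=H_lz+\mathrm{o}(\|z\|)$. For the ANM method this is the implicit function theorem. For the ANM–Newton method, $\partial_2\widehat F_l(z,z)$ tends to the nonsingular matrix $M_l$ as $z\to0$, and $F(z)=\widehat F_l(z,z)$, so that

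$$T_l(z)=z-\bigl(M_l^{-1}+\mathrm{o}(1)\bigr)\bigl((M_l-N_l)z+\mathrm{o}(\|z\|)\bigr)=H_lz+\mathrm{o}(\|z\|).$$

Choose a ball $\|z\|\leqslant\delta$ in $D$ on which every $T_l$ is defined and $\|T_l(z)-H_lz\|\leqslant\|z\|/(2C)$. Outside this ball, replace $T_l(z)$ by $H_lz$; we show below that the new values are never used. All iterates now exist, and (2) and (3) give

$$|x_l^k|\leqslant\sum_{j=1}^L|H_lE_j|\,\bigl|x_j^{r(j,k)}\bigr|+\frac{1}{2C}\max_j\bigl\|x_j^{r(j,k)}\bigr\|\,e,\qquad l\in J_k. \tag{6}$$

*Boundedness.* Fix $m\geqslant0$ and let $u=\max_{0\leqslant k\leqslant m}|\hat x^k|$. Each $x_l^k$ with $k\leqslant m$ is either $x_l^0$ or the result of an update made by step $m$. By (i), the data of such an update satisfy $|x_j|\leqslant u_j$, where $u_j$ is the $j$th block of $u$. Thus (6) gives

$$u\leqslant|P|u+\max\Bigl\{\|\hat x^0\|,\frac{\|u\|}{2C}\Bigr\}e.$$

By (5), $\|u\|\leqslant\max\{C\|\hat x^0\|,\|u\|/2\}$, and so $\|u\|\leqslant C\|\hat x^0\|$. As $m$ is arbitrary, this is (4). If $\|\hat x^0\|\leqslant\delta/C$, then by (3) all arguments of the $T_l$ in (2), and all the vectors $x^k$, lie in the chosen ball. The iterates are therefore those of the original method, and $x^k\in D$.

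*Convergence.* Now let $u=\limsup_{k\to\infty}|\hat x^k|$, which is finite by (4). The block $x_l^k$ is updated infinitely often, by (iii), and is constant between updates. Hence $u_l$ is also the upper limit of $|x_l^k|$ along the steps with $l\in J_k$. Taking this upper limit in (6) and using (ii), we obtain

$$u\leqslant|P|u+\frac{\|u\|}{2C}\,e.$$

By (5), $\|u\|\leqslant\|u\|/2$. Thus $u=0$, that is, $\hat x^k\to\hat x^*$. □

*Remark 3.3.* After the linearization, the maps $T_l$ enter only through (6). If $\delta$ is chosen for both methods at once, the theorem therefore remains true when a processor chooses freely, at each update, between the exact solution and the Newton step. Likewise, if each update is computed with an error of norm at most $\sigma\leqslant\delta/(2C)$, a term $\sigma e$ is added to (6). For $\|\hat x^0-\hat x^*\|\leqslant\delta/C$, the two applications of (5) then give

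$$\|\hat x^k-\hat x^*\|\leqslant C\max\bigl\{\|\hat x^0-\hat x^*\|,2\sigma\bigr\}\leqslant\delta,\qquad\limsup_{k\to\infty}\|\hat x^k-\hat x^*\|\leqslant2C\sigma.$$

See [15] for an analysis of perturbed linear iterations by contraction methods.

We close the section by comparing this proof with the earlier one. Both begin by linearizing the maps $T_l$. From there, the proof in [16], completed by the standard proof of the lemma it quotes (see, e.g., [2,7,10]), takes four steps.

1. The remainder is absorbed into the matrix $|P|+\varepsilon ee^{\mathrm T}$, whose spectral radius is controlled by the continuity of eigenvalues.
2. A weighted max norm is constructed in which the iteration map on $\mathbb{R}^{nL}$ contracts towards $\hat x^*$. This is usually done by the Perron–Frobenius theorem; cf. [5, lemma 2].
3. An induction on $k$ keeps the iterates in a ball of that norm.
4. A second induction constructs a sequence of times after which the iterates, and all the delayed data, lie in successively smaller balls.

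The first two steps can be shortened by taking the weights from $(I-|P|)^{-1}e$, but the change of norm, the contraction estimate and both inductions remain. In the proof above, the one-line implication (5), used twice, replaces all four steps. The contraction approach is still useful for obtaining rates of convergence under further assumptions on the delays; see, e.g., [8]. No rate is asserted in [16, theorem 4.3] or here.

## 4. An example

The following example shows that the error can grow by almost the factor $C$ in (4) before it decays. Let $n=1$, $L=2$, $F(x)=x$ and $h>1$, and take

$$\widehat F_1(x,y)=\frac{hx-y}{h-1},\qquad\widehat F_2(x,y)=y,\qquad E_1=\frac1{2h},\qquad E_2=1-\frac1{2h}.$$

Both methods have $T_1(x)=hx$ and $T_2(x)=0$. Therefore

$$P=\begin{bmatrix}\tfrac12&h-\tfrac12\\0&0\end{bmatrix},\qquad(I-|P|)^{-1}=\begin{bmatrix}2&2h-1\\0&1\end{bmatrix},$$

so that $\rho(|P|)=1/2$ and $C=2h+1$.

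Start from $x_1^0=x_2^0=x^0\neq0$ and let $r(j,k)=k-1$. Take $J_k=\{1\}$ for $k\leqslant m$, and $J_k=\{1,2\}$ afterwards. For $1\leqslant k\leqslant m$ we have $x_1^k=\frac12x_1^{k-1}+(h-\frac12)x^0$, whence

$$x_1^m=\bigl(2h-1-(2h-2)2^{-m}\bigr)x^0.$$

The ratio $\|\hat x^m\|/\|\hat x^0\|$ thus tends to $C-2$ as $m\to\infty$. Since $h$ can be arbitrarily large, $C$ cannot be replaced in (4) by $\theta C$ for any absolute constant $\theta<1$.
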